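# Lower Bounds on the Number of Monomials in Generalized Lagrangian Multipliers of Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.**
The generalized Lagrangian dual of Kim, Kojima and Waki for a POP (polynomial optimization problem) uses SOS (sums of squares) multipliers whose supports can be chosen freely. Lower bounds on the number of monomials in such a multiplier are proved, with no restriction on their degrees. Two kinds of POPs on a box are associated with a polynomial $h$. One has the constraint $h^\ell\ge0$ with odd $\ell\ge3$ and an unrestricted multiplier. The other has the constraint $h\ge0$ and a multiplier in the variables of $h$. If the constraint cuts out a smooth $k$-dimensional hole in logarithmic coordinates, a duality gap of at most $\epsilon$ requires $c\,\epsilon^{-k/2}$ monomials. When $k$ is the rank of the support of $h$, the supports proposed by Kim, Kojima and Waki attain this bound up to a constant factor. One boundary point of nonzero curvature in $k$ logarithmic coordinates already forces $c\,\epsilon^{-(k-1)/2}$ monomials, which is sharp for a ball centered at the origin. Together with known degree bounds, this shows that $n/2$ is the exact worst-case exponent for the number of monomials in Putinar certificates in $n$ variables.

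**Key words.**
Polynomial Optimization Problem, Sparsity, Lagrangian Dual, Sums of Squares Optimization, Lower Bound, Exponential Sum, Nikolskii Inequality

## 1 Introduction

The size of Lasserre's SDP (semidefinite program) relaxation [10] of a POP is determined by a degree. Kim, Kojima and Waki [9] introduced a dual approach in which it is determined by the supports of the multipliers. They proved that the duality gap tends to zero when the support of each multiplier runs through the Minkowski sums of the support of its constraint. They also pointed out that other supports may be used, and that a good choice can reduce the cost considerably. For a box constraint $1-x_i^2\ge0$, their multiplier is a single monomial of high degree, whatever accuracy is required. Related certificates with univariate multipliers are given in [14].

The degrees needed for an accuracy $\epsilon$ are now well understood. Stengle [15] gave a lower bound of order $\epsilon^{-1/2}$. Zhao and Gan [16] proved that the worst-case degree in Putinar's theorem [13] has order $\epsilon^{-1/2}\log^2(1/\epsilon)$, and the same result is announced with formal proofs in [2]. As the box constraint illustrates, however, a lower bound on the degree says nothing about the number of monomials. For Boolean variables, the two are related by the trade-off of [1]. For continuous variables, we know of no earlier lower bound, in terms of $\epsilon$, on the number of monomials in a multiplier of unrestricted degree.

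The purpose of this paper is to determine how much can be gained by choosing the supports. Let the support of a constraint polynomial span a space of dimension $d$. For the POPs defined in Section 2, Minkowski sums give the accuracy $\epsilon$ with $O(\epsilon^{-d/2})$ monomials. We prove the following for these POPs.

- If the constraint cuts out a $d$-dimensional hole, no choice of supports improves this by more than a constant factor.
- If its boundary has a $d$-dimensional curved point, no choice improves it by more than a factor of order $\epsilon^{-1/2}$. This applies to every constraint with a compact smooth boundary in $d\ge2$ variables.
- For a ball centered at the origin, the factor $\epsilon^{-1/2}$ can be gained in the Lagrangian dual.

The POP is fixed, and the supports may depend on it and on $\epsilon$. The lower bounds hold even if the Lagrangian function is minimized exactly, so they hold for every SOS relaxation of the dual.

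In logarithmic coordinates, a polynomial with $N$ terms becomes an exponential sum. The Turán–Nazarov inequality [12] and its multivariate version in [3] treat such a sum like a polynomial of degree about $N$. Nikolskii-type inequalities in one variable are found in [6]. Our main tool shows that, in $k$ variables and inside a surrounding shell, the effective degree is only $N^{1/k}$, independently of the exponents. A similar exponent occurs in Jaming's uncertainty principle [8]. The proofs also use a vanishing polynomial found by counting dimensions, as in the polynomial method [5], Mahler's inequality [11], and an orthogonality argument for thin plates of the kind used by Córdoba [4].

Section 2 describes the POPs and the geometric conditions. Section 3 contains the main theorem and the matching constructions, and Section 4 their consequences for SDP relaxations. Section 5 proves the lemma on which the main theorem rests. Section 6 discusses limitations.

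We write $X=[-1,1]^n$. For a finite set $\mathcal A\subset\mathbb Z^n_+$, $\Sigma(\mathcal A)$ is the set of sums of squares of polynomials supported in $\mathcal A$. The letters $c$ and $C$ denote positive constants that may depend on the POP, but not on $\epsilon$ or on the multipliers.

## 2 Polynomial optimization problems and the geometry of a constraint

Let $h$ be a polynomial in $x\in\mathbb R^n$ with a support $\mathcal F\ni0$, and let $d$ be the dimension of the linear span of $\mathcal F$. We assume that $h$ has a zero in $X$ and, after a positive scaling, that $h<1$ on $X$. For odd $\ell\ge3$, we consider

$$
\text{minimize } h(x)\quad\text{subject to } h(x)^\ell\ge0,\ \ 1-h(x)\ge0,\ \ x\in X. \tag{1}
$$

The odd power follows Stengle [15]. For $\ell=1$, we use one additional variable $z$ and consider

$$
\text{minimize } z^2h(x)\quad\text{subject to } h(x)\ge0,\ \ 1-h(x)\ge0,\ \ (x,z)\in X\times[-1,1]. \tag{2}
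$$

Both POPs have the optimal value $0$. We denote the objective by $f_0$, and put $f_1=h^\ell$ and $f_2=1-h$. The redundant constraint $f_2\ge0$ serves only for the upper bounds.

A *monomial map* is a map

$$
x(y)=(\bar x_1e^{b_1\cdot y},\dots,\bar x_ne^{b_n\cdot y})\qquad(y\in\mathbb R^k),
$$

where $\bar x\in\mathbb R^n$ and $b_i\in\mathbb R^k$. Given such a map, we write $H(y)=h(x(y))$. The basic case is $k=n$ and $x_i=e^{y_i}$.

**Definition 2.1.**

(a) The polynomial $h$ has a *$k$-dimensional curved point* if, for some monomial map, $x(0)$ is interior to $X$, $H(0)=0$, $\nabla H(0)\ne0$, and $\nabla^2H(0)$ is nondegenerate on the hyperplane orthogonal to $\nabla H(0)$.

(b) It has a *$k$-dimensional hole* if there are a monomial map and a bounded open set $\Omega\subset\mathbb R^k$ such that $x(\Omega)\subset X$, $H>0$ on $\partial\Omega$, $H<0$ somewhere in $\Omega$, and $\nabla H\ne0$ at every zero of $H$ in $\Omega$.

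**Example 2.2.** Let $n\ge2$. Suppose that the zero set of $h$ has a compact component $\mathcal Z$ in the interior of $X$ on which $\nabla h\ne0$. Then $h$ has an $n$-dimensional curved point.

Indeed, a compact smooth hypersurface is not contained in the union of the coordinate hyperplanes. Hence, for every vector $a$ with positive entries, $\prod_i|x_i|^{a_i}$ has a positive maximum on $\mathcal Z$. At a maximizer, the normal in the coordinates $y_i=\log|x_i|$ is parallel to $a$. The Gauss maps in the finitely many orthants therefore cover an open set of directions. By Sard's theorem, one of them has a regular point, and this is a curved point.

After scaling, the example includes ellipsoids and each two-variable constraint of the test problem in Section 6 of [9].

**Example 2.3.** Let

$$
h(x)=\frac1{4n}\Big(\sum_{i=1}^n(x_i-\tfrac12)^2-\tfrac1{16}\Big).
$$

The constraint removes a ball from the box. Taking $x_i=e^{y_i}$ and a slightly larger ball shows that $h$ has an $n$-dimensional hole. Here $d=n$. In (2), the gradients of the active constraints are linearly independent at every feasible point.

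**Example 2.4.** Let $a_1,\dots,a_d\in\mathbb Z^n_+$ be linearly independent, and let $h$ be a small positive multiple of

$$
\sum_{j=1}^d\big((2x)^{a_j}-1\big)^2-\eta^2 .
$$

There is a monomial map with $\bar x_i=1/2$ and $(2x(y))^{a_j}=e^{y_j}$. For small $\eta>0$, it exhibits a $d$-dimensional hole. This polynomial has only $2d+1$ terms.

## 3 Generalized Lagrangian duals

### 3.1 Lagrangian functions and the size of a multiplier

The generalized Lagrangian function of [9] for the POP (1) is

$$
L(x,\varphi,\psi)=f_0-\varphi_1f_1-\varphi_2f_2-\sum_{i=1}^n\psi_i\,(1-x_i^2),
$$

where all multipliers are SOS polynomials. For the POP (2), the term $\psi_{n+1}(1-z^2)$ is also subtracted. Let $L^*(\varphi,\psi)$ be the infimum of $L$ over the whole space.

We always require $\varphi_1$ to be a polynomial in $x$. This is no restriction in (1). In (2), it is the rule of Examples 3.3 and 3.4 of [9], under which a multiplier does not involve variables absent from its constraint. All other multipliers are unrestricted. Define

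$$
\begin{aligned}
N_\ell(\epsilon)&=\min\{\text{number of terms of }\varphi_1 : L^*(\varphi,\psi)\ge-\epsilon\},\\
M_\ell(\epsilon)&=\min\{|\mathcal A| : \varphi_1\in\Sigma(\mathcal A),\ L^*(\varphi,\psi)\ge-\epsilon\}.
\end{aligned}
$$

Clearly $N_\ell(\epsilon)\le M_\ell(\epsilon)^2$. If $L^*(\varphi,\psi)\ge-\epsilon$, then

$$
\varphi_1\ge0\quad\text{and}\quad f_0-\varphi_1f_1\ge-\epsilon\quad\text{on the box}, \tag{3}
$$

because the omitted terms of $L$ are nonpositive there. The lower bounds on $N_\ell$ use only (3).

### 3.2 Main theorem

**Theorem 3.1.** *Let $\ell\ge1$ be odd. The following hold for all sufficiently small $\epsilon>0$.*

*(a) If $h$ has a $k$-dimensional curved point, then $N_\ell(\epsilon)\ge c\,\epsilon^{-(k-1)/2}$.*

*(b) If $h$ has a $k$-dimensional hole, then $N_\ell(\epsilon)\ge c\,\epsilon^{-k/2}$.*

*(c) If $h$ has a $k$-dimensional hole and $\ell>(k+3)/2$, then $M_\ell(\epsilon)\ge c\,\epsilon^{-k/2}$.*

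An *exponential space* is the span $V$ of finitely many functions $e^{a\cdot y}$ with $a\in\mathbb R^k$. It is invariant under translations. The theorem is a consequence of the next lemma, which is proved in Section 5.

**Lemma 3.2.** *Let $H$ be as in Definition 2.1. In the case of a hole, let $\Omega$ be the set in the definition. In the case of a curved point, let $\Omega$ be a small open ball about $0$ on whose closure $\nabla H\neq0$. Fix $\Gamma\ge1$ and $\mu\ge1$. Let $\epsilon>0$ be sufficiently small, and let a function $\chi$ satisfy*

$$
\begin{aligned}
&\chi(y)\ge1 &&\text{if } y\in\Omega,\ -4\epsilon\le H(y)\le-2\epsilon,\\
&0\le\chi(y)\le\Gamma\,(\epsilon/H(y))^\mu &&\text{if } y\in\Omega,\ H(y)\ge\epsilon.
\end{aligned} \tag{4}
$$

*Let $V$ be an exponential space.*

*(a) In the case of a curved point, $\chi\in V$ implies $\dim V\ge c\,\epsilon^{-(k-1)/2}$.*

*(b) In the case of a hole, $\chi\in V$ implies $\dim V\ge c\,\epsilon^{-k/2}$.*

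*(c) In the case of a hole, if $\mu>(k+1)/2$ and $\chi$ is a sum of squares of elements of $V$, then $\dim V\ge c\,\epsilon^{-k/2}$.*

*The constant $c$ and the threshold for $\epsilon$ depend only on $H,\Omega,\Gamma$ and $\mu$.*

*Proof of Theorem 3.1:* We may assume that $x(\Omega)\subset X$. Let $\varphi_1$ satisfy (3), and let $x\in X$.

If $-4\epsilon\le h(x)\le-2\epsilon$, then (3), with $z=1$ when $\ell=1$, gives $\varphi_1|h|^\ell\ge|h|-\epsilon\ge|h|/2$. Hence $\varphi_1(x)\ge(4\epsilon)^{1-\ell}/2$.

If $h(x)\ge\epsilon$ and $\ell\ge3$, then (3) gives $\varphi_1\le2h^{1-\ell}$. If $h(x)\ge\epsilon$ and $\ell=1$, then (3) with $z=0$ gives $\varphi_1\le\epsilon/h$.

Therefore $\chi(y)=2(4\epsilon)^{\ell-1}\varphi_1(x(y))$ satisfies (4) with $\Gamma=4^\ell$ and $\mu=\max\{1,\ell-1\}$. Every monomial in $x(y)$ is a constant multiple of one exponential. If $\varphi_1$ has $N$ terms, $\chi$ thus lies in an exponential space of dimension at most $N$. If $\varphi_1\in\Sigma(\mathcal A)$, then $\chi$ is a sum of squares from an exponential space of dimension at most $|\mathcal A|$. The three assertions follow from Lemma 3.2. ∎

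### 3.3 Construction of multipliers attaining the bounds

Let $\mathcal A^q=\mathcal F+\dots+\mathcal F$ with $q$ summands. These are the supports of Example 3.3 of [9]. A point of the span of $\mathcal F$ is determined by $d$ suitable coordinates, so $|\mathcal A^q|\le(q\deg h+1)^d$.

Part (a) below is a variant of the univariate Chebyshev construction in [7, Lemma 5]. Part (b) uses the standard way of covering a simplex in relative entropy by rounding square roots.

**Theorem 3.3.** *Let $\ell\ge1$ be odd and $0<\epsilon\le1/2$.*

*(a) For every $q\ge1$, there are $\varphi_1,\varphi_2\in\Sigma(\mathcal A^{(\ell+1)q})$ such that $L+1/(4q^2)$ is a sum of squares. One can take $\psi_1=\dots=\psi_n=0$ and, for $\ell=1$, $\psi_{n+1}=(1+z^2)/(8q^2)$. The squared polynomials are supported in $\mathcal A^{(\ell+1)q}$ for $\ell\ge3$, and in $\mathcal A^{2q}\times\{0,1,2\}$ for $\ell=1$. In particular, $N_\ell(\epsilon)$ and $M_\ell(\epsilon)$ are at most $C\epsilon^{-d/2}$.*

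*(b) If $h(x)=\frac14-x^Tx$, then $N_\ell(\epsilon)$ and $M_\ell(\epsilon)$ are at most $C\epsilon^{-(n-1)/2}$.*

*Proof:* (a) Let $T_q$ and $U_{q-1}$ be the Chebyshev polynomials of the first and second kinds. Put

$$
\delta=\frac1{4q^2},\qquad T=T_q(1-2h),\qquad U=U_{q-1}(1-2h),\qquad W=1-T^2=4h(1-h)U^2 .
$$

Regard $h$ as a real variable. We claim that

$$
s_\ell=h+\delta(1-W^\ell)\ge0\quad\text{on }\mathbb R .
$$

For $h\ge0$, this follows from $W\le1$. For $h<0$, we have $U\ge q$ and hence $-W\ge|h|/\delta$. The claim then follows from $1+t^\ell\ge t$ for $t\ge0$. Thus $s_\ell$ is a sum of squares of polynomials in $h$ of degree at most $\ell q$.

Moreover, $W^\ell=g_1f_1+g_2f_2$, where

$$
g_1=(2U)^{2\ell}(1-h)^{\ell+1},\qquad g_2=(2U)^{2\ell}(1-h)^{\ell-1}h^{\ell+1}
$$

are squares of polynomials in $h$ of degree at most $\ell q$. For $\ell\ge3$, the required identity is

$$
h+\delta=s_\ell+\delta g_1f_1+\delta g_2f_2 .
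$$

For $\ell=1$, we have $s_1=h+\delta T^2$, and the required identity is

$$
z^2h+\delta=z^2s_1+\frac\delta2(z^2-T^2)^2+\frac\delta2(1+T^2)(g_1f_1+g_2f_2)+\frac\delta2(1+z^2)(1-z^2).
$$

(b) Put $J=\lceil2n/\sqrt\epsilon\,\rceil$. Let $\mathcal N$ consist of the vectors $\alpha\ge0$ with $\sum_i\alpha_i=1$ for which at least $n-1$ entries have the form $(j/J)^2$, $j\in\mathbb Z_+$. Then $|\mathcal N|\le n(J+1)^{n-1}$. Define

$$
m_\alpha(x)=\prod_{\alpha_i>0}(4x_i^2/\alpha_i)^{\alpha_i}.
$$

The arithmetic–geometric mean inequality gives $m_\alpha(x)\le4x^Tx$.

Let $x\ne0$ and $\theta_i=x_i^2/x^Tx$, and suppose that $\theta_n$ is the largest of these numbers. Choose $\alpha\in\mathcal N$ with $\alpha_i=(\lfloor J\sqrt{\theta_i}\rfloor/J)^2$ for $i<n$. Then $|\alpha_i-\theta_i|\le2\sqrt{\theta_i}/J$ for $i<n$, $|\alpha_n-\theta_n|\le2\sqrt n/J$, and $\theta_n\ge1/n$. It follows that

$$
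\sum_{\alpha_i>0}\alpha_i\log\frac{\alpha_i}{\theta_i}\le\sum_{\theta_i>0}\frac{(\alpha_i-\theta_i)^2}{\theta_i}\le\frac{8n^2}{J^2}\le2\epsilon .
$$

Hence $\max_\alpha m_\alpha(x)\ge4x^Tx\,e^{-2\epsilon}$. Where $h\le-\epsilon$, this is at least $(1+4\epsilon)e^{-2\epsilon}>1$.

Take

$$
\varphi_1=\frac{\epsilon}{|\mathcal N|}\sum_{\alpha\in\mathcal N}m_\alpha^{P},
$$

where $P$ is a large multiple of $J^2$. This is a sum of $|\mathcal N|$ squares of monomials. It satisfies $\varphi_1\le\epsilon$ where $h\ge0$, and $\varphi_1\ge\epsilon^{1-\ell}$ where $h\le-\epsilon$. Checking these two regions and the region $-\epsilon<h<0$ gives (3).

Finally, take $\varphi_2=0$, $\psi_i=x_i^{2p}$ and, if needed, $\psi_{n+1}=z^{2p}$. Each function $t^{2p}(t^2-1)$ is at least $-1/(p+1)$ on $\mathbb R$. For fixed $\eta>0$ and large $p$, it exceeds any prescribed polynomial on $|t|\ge1+\eta$. By continuity of $f_0-\varphi_1f_1$, we obtain $L^*(\varphi,\psi)\ge-2\epsilon$ for large $p$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. ∎

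In particular, we have the following orders for every odd $\ell$.

| Constraint $h\ge0$ | Order of $N_\ell(\epsilon)$ as $\epsilon\to0$ |
|---|---|
| Ball centered at the origin, $n\ge2$ | $\epsilon^{-(n-1)/2}$ |
| Compact smooth boundary (Example 2.2) | between $\epsilon^{-(n-1)/2}$ and $\epsilon^{-n/2}$ |
| Exterior of a ball (Example 2.3) | $\epsilon^{-n/2}$ |
| Hole with a support of rank $d$ (Example 2.4) | $\epsilon^{-d/2}$ |

## 4 Consequences for sums of squares relaxations

### 4.1 The size of the SDPs

The SOS relaxation maximizes $\zeta$ subject to $L-\zeta$ being a sum of squares. In its SDP form [9, Section 4.3], a multiplier $\varphi_1\in\Sigma(\mathcal A)$ gives a matrix variable of order $|\mathcal A|$, and every exponent in the support of the identity gives a linear equation. We allow arbitrary supports for all the sums of squares, subject to the convention on $\varphi_1$ in Section 3.1.

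**Corollary 4.1.** *Suppose that $h$ has a $d$-dimensional hole. Consider all choices of supports for which the SDP has an optimal value of at least $-\epsilon$.*

*(a) For every odd $\ell$, the least number of linear equations is $\Theta(\epsilon^{-d/2})$.*

*(b) If $\ell>(d+3)/2$, the least order of the largest matrix variable is $\Theta(\epsilon^{-d/2})$. For the other odd $\ell$, it lies between $c\,\epsilon^{-d/4}$ and $C\epsilon^{-d/2}$.*

*Proof:* Such an SDP has a feasible solution with $\zeta\ge-2\epsilon$, and then $L^*(\varphi,\psi)\ge-2\epsilon$. The exponents indexing its equations contain a translate of $\mathcal A+\mathcal A$, which contains the support of $\varphi_1$. So there are at least $N_\ell(2\epsilon)$ equations, and $|\mathcal A|\ge M_\ell(2\epsilon)\ge N_\ell(2\epsilon)^{1/2}$. Apply Theorem 3.1 for the lower bounds and Theorem 3.3(a) for the upper bounds. ∎

### 4.2 Comparison to Lasserre's SDP relaxation

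Fix a POP in $n$ variables with objective $f_0$ and optimal value $\zeta^*$, whose constraints generate an Archimedean quadratic module. By [16, Theorem 1.1], $f_0-\zeta^*+\epsilon$ has a Putinar certificate of degree $O(\epsilon^{-1/2}\log^2(1/\epsilon))$. This certificate contains $O(\epsilon^{-n/2}\log^{2n}(1/\epsilon))$ monomials. The case $\ell=3$ of Theorem 3.1(b) gives the converse.

**Corollary 4.2.** *Let $n\ge1$, and let $h$ be the quadratic polynomial of Example 2.3. For small $\epsilon>0$, in every identity*

$$
h+\epsilon=\varphi_0+\varphi_1h^3+\varphi_2(1-h)+\sum_{i=1}^n\psi_i\,(1-x_i^2)
$$

*with SOS polynomials of arbitrary degrees, $\varphi_1$ has at least $c\,\epsilon^{-n/2}$ terms.*

Thus the worst-case exponent for the number of monomials is exactly $n/2$. In the worst case, a choice of supports can improve on the number of monomials in Lasserre's relaxation by at most logarithmic factors.

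## 5 Proof of Lemma 3.2

### 5.1 Two inequalities for exponential sums

Let $K\subset\mathbb R^k$ be nonempty and compact, and let $r>0$. Write $K_s=\{y:\operatorname{dist}(y,K)\le s\}$. In this subsection, $V$ is an exponential space of dimension $N$, and the constants depend only on $K$ and $r$.

**Lemma 5.1.** *Every $p\in V$ satisfies*

$$
\int_{K_{2r}}p^2\le e^{CN^{1/k}}\int_{K_{3r}\setminus K_{2r}}p^2 .
$$

*Proof:* For a polynomial $Q$, let $\|Q\|_1$ and $\|Q\|_2$ be the norms of its coefficient vector. Let $\mathfrak m(Q)$ be its Mahler measure, the geometric mean of $|Q|$ on the unit torus. This measure is multiplicative. If $Q$ has partial degrees $d_1,\dots,d_k$, then by [11]

$$
\mathfrak m(Q)\le\|Q\|_2\le\|Q\|_1\le2^{d_1+\dots+d_k}\,\mathfrak m(Q). \tag{5}
$$

This applies to Laurent polynomials after multiplication by a monomial.

Put $m=\lfloor N^{1/k}\rfloor$ and $s=r/(m\sqrt k)$. Since $(m+1)^k>N$, there is a nonzero real polynomial

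$$
P(\xi)=\sum_{\alpha\in\{0,\dots,m\}^k}P_\alpha\xi^\alpha
$$

that vanishes at $(e^{-sa_1},\dots,e^{-sa_k})$ for each of the $N$ exponents $a$ of $V$. Consequently,

$$
\sum_\alpha P_\alpha\,p(y-s\alpha)=0\qquad(y\in\mathbb R^k). \tag{6}
$$

Fix $y\in[0,s)^k$. Let $Q_1$ be the sum of $p(y+s\nu)\xi^\nu$ over the $\nu\in\mathbb Z^k$ with $y+s\nu\in K_{2r}$. Define $Q_2$ in the same way, with $K_{3r}\setminus K_{2r}$ in place of $K_{2r}$.

Suppose that the coefficient of $\xi^\nu$ in $PQ_1$ is nonzero. Then one of the points $y+s(\nu-\alpha)$ lies in $K_{2r}$. These points form a set of diameter $r$, so all of them lie in $K_{3r}$. By (6), the coefficient is the negative of the corresponding coefficient of $PQ_2$. Hence

$$
\|PQ_1\|_2\le\|PQ_2\|_2\le\|P\|_1\|Q_2\|_2 .
$$

Up to a monomial factor, the partial degrees of $Q_1$ are at most $\operatorname{diam}(K_{2r})/s\le Cm$. By (5),

$$
\|P\|_1\|Q_1\|_2\le e^{Cm}\,\mathfrak m(P)\,\mathfrak m(Q_1)=e^{Cm}\,\mathfrak m(PQ_1)\le e^{Cm}\|P\|_1\|Q_2\|_2 .
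$$

Cancel $\|P\|_1$, square, and integrate over $y\in[0,s)^k$. ∎

**Lemma 5.2.** *Let $y_0\in K$, and let $\nu$ be a unit vector. Put*

$$
S=K_{4r}\setminus K_r,\qquad B^+=\{y:|y-y_0|\le2r,\ \nu\cdot(y-y_0)>0\}.
$$

*Then every $p\in V$ satisfies*

$$
p(y_0)^2\le CN^{1+1/k}\int_{S\cup B^+}p^2 .
$$

*Proof:* Assume that $p\ne0$, and denote the integral by $I>0$. Let $Q$ be a cube with center $y_0$, half side $a=r/\sqrt k$, and one axis parallel to $\nu$. Then $Q\subset K_r$. For $|\tau|\le a$, put

$$
E_\tau=(K_{3r}\setminus K_{2r})\cup\{y\in Q:\nu\cdot(y-y_0)>\tau\}.
$$

Let $\mathbf e(y)$ be a column vector of basis functions of $V$. The matrix $G(\tau)=\int_{E_\tau}\mathbf e\mathbf e^T$ is positive definite and continuously differentiable in $\tau$. Lemma 5.1 gives $G(-a)\preceq(1+e^{CN^{1/k}})G(a)$, so

$$
\log\det G(-a)-\log\det G(a)\le CN^{1+1/k}. \tag{7}
$$

On the other hand,

$$
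-\frac{d}{d\tau}\log\det G(\tau)=\int_{\{y\in Q:\ \nu\cdot(y-y_0)=\tau\}}\mathbf e(y)^TG(\tau)^{-1}\mathbf e(y). \tag{8}
$$

The integrand is the maximum of $\tilde p(y)^2/\int_{E_\tau}\tilde p^2$ over nonzero $\tilde p\in V$. Choose the translate $\tilde p=p(\,\cdot-y+y_0)$. It satisfies $\tilde p(y)=p(y_0)$. Since $E_\tau-y+y_0\subset S\cup B^+$, the integrand is at least $p(y_0)^2/I$. Integrating (8) over $\tau$ and using (7), we obtain $(2a)^kp(y_0)^2/I\le CN^{1+1/k}$. ∎

### 5.2 Local coordinates and an averaging operator

In the case of a hole, the set $\Omega_-=\{y\in\Omega:H(y)\le0\}$ is compact. Choose a point of $\Omega_-$ farthest from some fixed point. There $H=0$, and $\Omega_-$ lies inside a tangent ball. Thus the Hessian of $H$ is positive definite on the tangent hyperplane. We work near this point, or near the curved point in case (a).

Affine changes of $y$ preserve the class of exponential spaces and their dimensions. We may therefore place the point at the origin and write $y=(w,t)\in\mathbb R^{k-1}\times\mathbb R$, so that near the origin

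$$
H=\theta g,\qquad g(y)=t+\beta(w),\qquad\theta(0)=1,\quad\beta(0)=0,\quad\nabla\beta(0)=0 .
$$

Here $\theta$ and $\beta$ are smooth and $\nabla^2\beta(0)$ is nonsingular. For $k=1$, the variable $w$ is absent, and $\mathbb R^0$ carries the unit point mass.

Write $B_s=\{|y|\le s\}$. After rescaling $w$, choose $0<r\le1$ such that $B_{10r}\subset\Omega$ and, on $B_{10r}$,

- $0.9\le\theta\le1.1$ and $\|\nabla^2\beta\|\le1/8$;
- $\nabla\beta$ is a bi-Lipschitz map of $w$;
- in the case of a hole, $\nabla^2\beta\succeq2\gamma I$ for some $\gamma>0$.

In the case of a hole, we also require the closed $10r$-neighborhood of $\Omega_-$ to lie in $\Omega$.

For $v\in\mathbb R^{k-1}$ with $|v|\le r$, define

$$
\lambda_v(y)=t+\beta(v)+\nabla\beta(v)\cdot(w-v).
$$

Its zero set is the tangent hyperplane to $\{H=0\}$ at $(v,-\beta(v))$. Taylor's formula gives, on $B_{10r}$,

$$
|g-\lambda_v|\le\tfrac1{16}|w-v|^2, \tag{9}
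$$

and in the case of a hole,

$$
g-\lambda_v\ge\gamma|w-v|^2. \tag{10}
$$

Fix $A$ with $0.9(A-3.5)\ge2^{k+1}\Gamma$. Define

$$
(D_vf)(y)=\sum_{j=0}^k(-1)^j\binom kj\ \underset{|\omega|\le\sqrt\epsilon}{\operatorname{avg}}\ f\big(y+(\omega,\ jA\epsilon-\nabla\beta(v)\cdot\omega)\big).
$$

We call the arguments of $f$ in this formula the *sample points* of $y$. They are within $O(\sqrt\epsilon)$ of $y$. Passing from $y$ to a sample point increases $\lambda_v$ by $jA\epsilon$ and moves $w$ by at most $\sqrt\epsilon$. We call $y$ *clear* for $v$ if all its sample points lie in $\Omega\cap\{H\ge\epsilon\}$.

**Lemma 5.3.** *Let $\chi\in V$ satisfy (4). Then $p_v=D_v\chi$ belongs to $V$ and has the following properties.*

*(a) We have $p_v\ge1/2$ on*

$$
Y_v=\{y:|w-v|\le\sqrt\epsilon,\ |\lambda_v(y)+3\epsilon|\le\epsilon/4\}.
$$

*(b) There is a set $\mathcal G$, having at least half the measure of $\{|v|\le r\}$, such that*

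$$
\int_{\{y\text{ clear for }v\}}p_v^2\le C\epsilon^{(k+1)/2}\qquad(v\in\mathcal G).
$$

*Proof:* Since $V$ is finite-dimensional and translation invariant, $p_v\in V$.

(a) Let $y\in Y_v$. By (9), the sample points with $j=0$ satisfy $|g+3\epsilon|\le\epsilon/2$. Hence $-4\epsilon\le H\le-2\epsilon$ and $\chi\ge1$ there. The other sample points satisfy $H\ge0.9(A-3.5)\epsilon$, so $0\le\chi\le2^{-k-1}$ there. Their total contribution has absolute value at most $1/2$.

(b) Let $u=\chi$ on $\Omega\cap\{H\ge\epsilon\}$ and $u=0$ elsewhere. Since $\nabla H$ does not vanish on the zero set in $\overline\Omega$, the volume of $\Omega\cap\{0\le H\le s\}$ is at most $Cs$. Summing (4) over the sets $2^j\epsilon\le H<2^{j+1}\epsilon$ gives $\|u\|_{L^2}^2\le C\epsilon$.

At the frequency $(\xi,\tau)$, the Fourier multiplier of $D_v$ is

$$
m_v(\xi,\tau)=(1-e^{iA\epsilon\tau})^k\ \kappa\big(\sqrt\epsilon\,(\xi-\tau\nabla\beta(v))\big),
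\qquad\kappa(\eta)=\underset{|\omega|\le1}{\operatorname{avg}}\ e^{i\eta\cdot\omega}.
$$

We have $\kappa\in L^2(\mathbb R^{k-1})$ and $|1-e^{iA\epsilon\tau}|^{2k}\le C(\epsilon|\tau|)^{k-1}$. For $\tau\ne0$, substitute the argument of $\kappa$ for the variable $v$. Since $\nabla\beta$ is bi-Lipschitz, this gives

$$
\int_{|v|\le r}|m_v(\xi,\tau)|^2\,dv\le C(\epsilon|\tau|)^{k-1}(\sqrt\epsilon\,|\tau|)^{-(k-1)}=C\epsilon^{(k-1)/2}.
$$

By Plancherel's theorem,

$$
\int_{|v|\le r}\|D_vu\|_{L^2}^2\,dv\le C\epsilon^{(k+1)/2}.
$$

At clear points, $p_v=D_vu$. Markov's inequality now gives the set $\mathcal G$. ∎

### 5.3 Proof of the three assertions

(a) The case $k=1$ is trivial, so let $k\ge2$. We move the functions $p_v$ so that they concentrate on different caps of the fixed set

$$
E=\{(w,t):t\ge|w|^2\}\cap B_r .
$$

Define

$$
\Pi_v=\{y:\lambda_v(y)\ge|w-v|^2-5\epsilon\},\qquad Z_v=\Pi_v\cap\{\lambda_v\le4\epsilon\}.
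$$

Then $Y_v\subset Z_v\subset\{|w-v|\le3\sqrt\epsilon\}$. Completing the square shows that $\Pi_v=\{t\ge|w|^2\}+\sigma_v$, where

$$
\sigma_v=\Big(v+\tfrac12\nabla\beta(v),\ -\tfrac14|\nabla\beta(v)|^2-\beta(v)-5\epsilon\Big).
$$

A point $(w',t')$ of $Z_v-\sigma_v$ satisfies

$$
|w'+\tfrac12\nabla\beta(v)|\le3\sqrt\epsilon,\qquad0\le t'-|w'|^2\le9\epsilon. \tag{11}
$$

Since $|\nabla\beta(v)|\le r/8$, for small $\epsilon$ we have $Z_v-\sigma_v\subset E$ and $E+\sigma_v\subset B_{3r}$.

Let $y\in(E+\sigma_v)\setminus Z_v$. Then $\lambda_v(y)>4\epsilon$, and (9) shows that each sample point of $y$ satisfies

$$
g\ge\lambda_v(y)-\tfrac18(|w-v|^2+\epsilon)\ge\lambda_v(y)-\tfrac18(\lambda_v(y)+6\epsilon)\ge2\epsilon .
$$

So $y$ is clear. The volume of $Y_v$ is a constant multiple of $\epsilon^{(k+1)/2}$. The two parts of Lemma 5.3 therefore imply

$$
\int_{Z_v}p_v^2\ge c\int_{E+\sigma_v}p_v^2>0\qquad(v\in\mathcal G). \tag{12}
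$$

Let $\Phi$ be the sum of the squares of an orthonormal basis of $V$ in $L^2(E)$. Then $\int_E\Phi=\dim V$, and $p(y)^2\le\Phi(y)\int_Ep^2$ for every $p\in V$. Applying this to $p=p_v(\,\cdot+\sigma_v)$ and using (12) gives

$$
\int_{Z_v-\sigma_v}\Phi\ge c\qquad(v\in\mathcal G).
$$

By (11) and the bi-Lipschitz property, a given point belongs to $Z_v-\sigma_v$ only for a set of $v$ of measure at most $C\epsilon^{(k-1)/2}$. Integration over $\mathcal G$ yields $c\le C\epsilon^{(k-1)/2}\dim V$. This proves (a).

(b) Fix $v\in\mathcal G$ and put $p=p_v$. Choose a constant $R>1$ with $\gamma(R-1)^2\ge5$, and let

$$
Z=\{y:|w-v|\le R\sqrt\epsilon,\ -3\epsilon\le\lambda_v(y)\le2\epsilon\}.
$$

The volume of $Z$ is at most $C\epsilon^{(k+1)/2}$. By Lemma 5.3(a), the compact set $\{y\in Z:|p(y)|\ge1/2\}$ is nonempty. Let $y_0$ maximize $\lambda_v$ on this set.

We apply Lemma 5.2, taking for $K$ the closed $r$-neighborhood of $\Omega_-$ and for $\nu$ the direction of $\nabla\lambda_v$. For small $\epsilon$, we have $y_0\in K\cap B_{3r}$ and hence $B^+\subset B_{5r}$. The domain of integration has three parts.

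- The closure of $S$ is a compact subset of $\Omega\cap\{H>0\}$ that does not depend on $\epsilon$. Thus every point of $S$ is clear for small $\epsilon$.
- A point of $B^+\setminus Z$ has $\lambda_v>-3\epsilon$, and either $\lambda_v>2\epsilon$ or $|w-v|>R\sqrt\epsilon$. In both cases, (10) gives $g\ge2\epsilon$ at all its sample points. So it is clear.
- On $B^+\cap Z$, we have $|p|<1/2$ by the choice of $y_0$.

Hence $\int_{S\cup B^+}p^2\le C\epsilon^{(k+1)/2}$. Lemma 5.2 gives

$$
\tfrac14\le p(y_0)^2\le C(\dim V)^{(k+1)/k}\,\epsilon^{(k+1)/2}, \tag{13}
$$

which proves (b).

(c) Write $\chi=\sum_j\chi_j^2$ with $\chi_j\in V$, and let $y^*=(0,-3\epsilon)$. By (4), $\chi(y^*)\ge1$. The function

$$
p=\chi(y^*)^{-1/2}\sum_j\chi_j(y^*)\,\chi_j\in V
$$

satisfies $p(y^*)\ge1$ and, by the Cauchy–Schwarz inequality, $p^2\le\chi$.

Take $v=0$, so that $\lambda_v=t$, and define $Z,y_0,S$ and $B^+$ as in (b). The integral of $p^2$ over $B^+\cap Z$ is again at most $C\epsilon^{(k+1)/2}$. By (4), the integral over $S$ is at most $C\epsilon^\mu$.

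On $B^+\setminus Z$, we have $t\ge-3\epsilon$ and $g\ge t+\gamma|w|^2\ge2\epsilon$. Using (4) and substituting $w=\sqrt\epsilon\,w'$ and $t=\epsilon t'$, we obtain

$$
\int_{B^+\setminus Z}p^2\le C\epsilon^{(k+1)/2}\int_{\{t'\ge-3,\ t'+\gamma|w'|^2\ge2\}}(t'+\gamma|w'|^2)^{-\mu}\,dw'\,dt'.
$$

For $s\ge2$, the set $\{t'\ge-3,\ t'+\gamma|w'|^2\le s\}$ has volume $O(s^{(k+1)/2})$. Since $\mu>(k+1)/2$, the last integral is finite. Thus (13) holds again, and (c) follows. ∎

## 6 Concluding discussions

For the POPs (1) and (2), the gain from a free choice of supports depends on the geometry of the constraint in logarithmic coordinates. When the constraint has a hole of the full dimension $d$, the Minkowski sums of [9] already have the optimal number of monomials up to a constant factor. For a ball centered at the origin, exactly one factor $\epsilon^{-1/2}$ can be saved in the Lagrangian dual.

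These are worst-case results in the objective: a constraint that is hard in (1) or (2) may be easy with another objective. The restriction on $\varphi_1$ in (2) is essential, since the multiplier $z^2$ makes that relaxation exact. No such restriction is made in (1). The bounds also concern monomials in the given variables. They do not apply to other bases or to reformulations with new variables; the multipliers of Theorem 3.3(a), for instance, have only $O(\epsilon^{-1/2})$ terms in the basis $1,h,h^2,\dots$.

Two questions remain. For a $d$-dimensional hole and $\ell\le(d+3)/2$, we have determined the number of equations, but the exponent for the order of the matrix variable is only known to lie between $d/4$ and $d/2$. It is also open whether the logarithmic factors in Section 4.2 are needed when the supports are chosen freely.
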